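\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\ub}{\overline{u}}
\newcommand{\T}{\mathcal{T}}

\title{Robust error estimates and adaptive convergence rates for distributed
elliptic optimal control problems with variable $L^2$ regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tracking-type distributed control of the Poisson equation on
polygonal or polyhedral Lipschitz domains in $\mathbb{R}^d$, $d=2,3$,
discretized by linear finite elements. The weight of the $L^2$
regularization is tied to the local mesh size by $\varrho=h_\tau^4$. On
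every shape regular mesh, the $L^2$ distance between the computed state and
the target is bounded by local affine approximation errors of the target.
This removes convexity and quasi-uniformity from the known estimate of order
$h^s$, $s\le2$. We then analyze adaptive bisection with maximum marking, for
any marking parameter. It is driven by the local values of the cost
functional or, if mass lumping is used, by the local tracking errors alone.
The method converges for every target in $L^2$. With $N$ elements, the
smallest error obtained so far is $O(N^{-2/d})$ for targets in $W^{2,1}$ with
zero trace, and $O(N^{-1/(2(d-1))})$ for piecewise Lipschitz targets that
jump across finitely many Lipschitz surfaces. For targets in $L^q$, $q>2$,
it attains, up to a factor $\sqrt{\ln N}$, every order $N^{-\sigma}$ with
$\sigma<3/(2(d-1))$ that best approximation by these elements can achieve on
uniformly shape regular meshes, nested or not.
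\end{abstract}

\noindent\textbf{Keywords:} Elliptic optimal control problems, variable
$L^2$ regularization, robust error estimates, adaptive finite elements,
maximum marking.

\smallskip
\noindent\textbf{MSC:} 49J20, 49M05, 41A25, 65N15, 65N30, 65N50

\section{Introduction}
\label{sec:Introduction}
Given a target $\ub\in L^2(\Omega)$ and a positive weight $\varrho$, we seek
a state $u_\varrho$ and a control $z_\varrho$ that minimize
\begin{equation}\label{cost}
 \mathcal{J}(u_\varrho,z_\varrho)=
 \frac12\int_\Omega[u_\varrho(x)-\ub(x)]^2\,dx+
 \frac12\int_\Omega\varrho(x)\,[z_\varrho(x)]^2\,dx
\end{equation}
under the constraint
\begin{equation}\label{state}
 -\Delta u_\varrho=z_\varrho\quad\mbox{in }\Omega,\qquad
 u_\varrho=0\quad\mbox{on }\partial\Omega .
\end{equation}
Here $\Omega\subset\mathbb{R}^d$, $d=2,3$, is a bounded polygonal or
polyhedral Lipschitz domain, which need not be convex. The minimizer
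satisfies $z_\varrho=-p_\varrho/\varrho$, where the adjoint
$p_\varrho\in H^1_0(\Omega)$ solves $-\Delta p_\varrho=u_\varrho-\ub$; see
\cite{Troeltzsch}. Eliminating the control and discretizing state and adjoint
by linear finite elements yields a discrete state $u_{\varrho h}$. The
question is how close $u_{\varrho h}$ comes to $\ub$ for a given number of
elements.

For constant $\varrho$, the distance between $u_\varrho$ and $\ub$ was
estimated by Neum\"uller and Steinbach \cite{NS}. Langer, L\"oscher,
Steinbach, and Yang \cite[Theorem~1 and Corollary~1]{LLSY} included the
discretization and obtained, for $\varrho=h^4$,
\begin{equation}\label{known}
 \|u_{\varrho h}-\ub\|_{L^2(\Omega)}\le c\,h^s\,\|\ub\|_{H^s(\Omega)},
 \qquad 0\le s\le2,
\end{equation}
for targets compatible with the boundary condition. Their proof needs a
globally quasi-uniform mesh and, for $s>1$, a convex or smooth domain. They
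extended \eqref{known} to mass lumping under the same assumptions in
\cite{LLSYlump}, and gave an abstract framework in \cite{LLSYnested}.

For rough targets, the outlook of \cite{LLSY} suggests adaptive meshes with a
weight that follows the local mesh size. For the energy regularization, this
idea is developed in \cite{LLSYenergy}. That paper proves estimates up to
first order on a given mesh, and proposes the local tracking error as
refinement indicator. For the $L^2$ regularization with $\varrho=h_\tau^4$
on each element $\tau$, solvers are available
\cite{LLSYsolvers,LLSYlump,LLSYparallel}. The computations in
\cite{LLSYlump,LLSYparallel} for a discontinuous target in three dimensions
show that adaptivity improves the order from $N^{-1/6}$ to $N^{-1/4}$, where
$N$ is the number of elements; see also the explanation in
\cite{LLSYenergy}. We know of no proof that this adaptive process converges,
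or that it has this order. Power and Pryer \cite{PP} also adapt $\varrho$
locally, but their a posteriori estimates concern the distance to the
solution for a fixed parameter. The optimality results for maximum marking in
\cite{DKS,Li} use the orthogonality of successive Galerkin solutions. This is
not available here, since each refinement changes the functional
\eqref{cost}.

In this paper, we improve \eqref{known} in two steps. First, on any shape
regular mesh, and for any piecewise constant weight with
$0<\varrho\le c\,h_\tau^4$, we bound the error and the cost of the control by
local approximation errors of the target (Theorem~\ref{thm:apriori}). In
particular,
\[
 \|u_{\varrho h}-\ub\|^2_{L^2(\Omega)}\le
 c\sum_\tau h_\tau^4\,|\ub|^2_{H^2(\tau)}
 \quad\mbox{for }\ub\in H^2(\Omega)\cap H^1_0(\Omega),
\]
and \eqref{known} holds without convexity and quasi-uniformity.

Second, we consider adaptive bisection with maximum marking and an arbitrary
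marking parameter. The indicators are the local values of the cost functional
or, for the mass-lumped scheme, the local tracking errors. The process
converges for every $\ub\in L^2(\Omega)$ (Theorem~\ref{thm:count}). Our main
result, Theorem~\ref{thm:rates}, gives the following bounds for the smallest
error observed before $N$ elements are reached.
\begin{itemize}
\item The order $N^{-s/d}$ of \eqref{known} holds for targets in $W^{s,p}$
that are compatible with the boundary condition, where $s\le 2$,
$1\le p\le2$, and $s>d/p-d/2$. Thus $W^{2,1}$ replaces $H^2$ for the full
order.
\item Piecewise Lipschitz targets with jumps across finitely many Lipschitz
surfaces give $N^{-1/(2(d-1))}$. For $d=3$ this is the observed order, and it
cannot be improved on shape regular meshes.
\item Let $\ub\in L^q(\Omega)$, $q>2$, and $\sigma<3/(2(d-1))$. If $\ub$ can
be approximated with order $N^{-\sigma}$ by linear finite elements on
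\emph{some} uniformly shape regular meshes, then the algorithm achieves
$N^{-\sigma}\sqrt{\ln N}$. This range includes $\sigma=2/d$.
\end{itemize}
The main obstacle is that an indicator depends on the target everywhere. Many
small elements could together cause refinement at a place where the target is
already resolved. Lemma~\ref{lem:local} excludes this: an element with a
nearly maximal indicator always lies in a ball of comparable size on which
the target is not yet resolved. No grading condition beyond shape regularity
is needed.

Several ingredients are borrowed. The combination of the skew-symmetric
coupling with an inverse inequality is from \cite{LLSY}. Weighted test
functions are a classical tool for the $L^2$ projection \cite{DDW,CT}.
Counting cells on which a local error exceeds a threshold goes back to Birman
and Solomjak \cite{BS}; see also \cite{BDDP}. For inverse estimates for
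non-nested splines, which are related to Lemma~\ref{lem:A}, see Lind and
Petrushev \cite{LP}.

Section~\ref{sec:Target} studies the local approximation of the target,
independently of the control problem. Section~\ref{sec:FEM} contains the
error estimates on a given mesh, and Section~\ref{sec:Adaptive} the analysis
of the adaptive method. Section~\ref{sec:Conclusions} lists the questions
that remain open.

\section{Approximation estimates for the target}
\label{sec:Target}
A mesh $\T_h$ is a conforming decomposition of $\overline\Omega$ into closed
simplices $\tau$ of size $h_\tau=|\tau|^{1/d}$. All meshes are shape regular,
$\diam\tau\le\kappa h_\tau$. We denote by $x_k$ the vertices, including those
on $\partial\Omega$, by $\varphi_k$ the hat functions, and by $\omega_k$
their supports, and we set $h_k=\max_{\tau\subset\omega_k}h_\tau$. The space
$V_h\subset H_0^1(\Omega)$ is spanned by the hat functions of the interior
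vertices. We write $\|\cdot\|_D=\|\cdot\|_{L^2(D)}$. Generic constants $c$
may depend on $\Omega$, $\kappa$, and the fixed parameters of a statement,
but not on the mesh sizes or on the quantity $M$ introduced below.

An element touches a bounded number of others, all of comparable size. The
function $\sum_{x_k\in\tau}\varphi_k$ equals one on $\tau$ and vanishes on
the elements that do not touch $\tau$. Since $\Omega$ is a Lipschitz domain,
its Lipschitz constant is at most $c/h_\tau$. Hence there are $b\in(0,1]$ and
$c_1$ such that, for all $\tau,\tau'\in\T_h$,
\begin{gather}
 \dist(\tau,\tau')\le b\,h_\tau\quad\mbox{implies}\quad
 \tau\cap\tau'\ne\emptyset,\label{touch}\\
 \diam\tau\le c_1\big(h_{\tau'}+\dist(\tau,\tau')\big).\label{growth}
\end{gather}

Let $B(x,r)$ be the closed ball with center $x\in\overline\Omega$ and radius
$r$. For $f\in L^2(\Omega)$ we define
\[
 E_f(x,r)=\min\big\{\|f-g\|_{\Omega\cap B(x,r)}:\
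 g\mbox{ affine},\ g=0\mbox{ on }\partial\Omega\cap B(x,r)\big\},
\]
and we abbreviate $E=E_{\ub}$. This is a seminorm in $f$, it is at most
$\|f\|_{\Omega\cap B(x,r)}$, and it does not decrease when the ball is
replaced by one that contains it. On $\Omega\times(0,\infty)$ we use the
measure $d\nu=r^{-d-1}\,dr\,dx$, and we set
\[
 \Lambda(t)=\nu\big(\{(x,r):E(x,r)>t\}\big),\qquad t>0 .
\]
The set is measurable, because $\inf\{r:E(x,r)>t\}$ is Lipschitz in $x$ or
identically infinite. By the absolute continuity of the integral, this
infimum has a positive lower bound. Thus $\Lambda(t)<\infty$ for every
$\ub\in L^2(\Omega)$. We estimate $\Lambda$ for three classes of targets.
\begin{itemize}
\item[(S)] Let $0<s\le2$, $1\le p\le2$, and $s>d/p-d/2$. If $s\le1$, the
extension of $\ub$ by zero belongs to $W^{s,p}(\mathbb{R}^d)$. If $s>1$, then
$\ub\in W^{s,p}(\Omega)$ has zero trace. The respective norm is at most $M$.
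\item[(J)] There is a closed set $\Sigma\supset\partial\Omega$ with
$|\{x\in\Omega:\dist(x,\Sigma)\le r\}|\le c_\Sigma r$ for all $r>0$, such
that $\ub$ is locally Lipschitz in $\Omega\setminus\Sigma$, with $|\ub|\le M$
and $|\nabla\ub|\le M$ there.
\item[(A)] Let $q>2$ and $0<\sigma<3/(2(d-1))$, and let
$\|\ub\|_{L^q(\Omega)}\le M$. For every integer $N\ge N_*$ there are a mesh
with at most $N$ elements and a function $v_h\in V_h$ such that
$\|\ub-v_h\|_\Omega\le MN^{-\sigma}$. These meshes have a common shape
regularity constant, but are otherwise arbitrary.
\end{itemize}
In (J), $\Sigma$ may consist of $\partial\Omega$ and finitely many compact
Lipschitz surfaces, and no boundary condition is imposed on $\ub$.

\begin{lemma}\label{lem:S}
Under assumption {\rm(S)}, we have for all $r,t>0$
\begin{equation}\label{S}
 \int_\Omega E(x,r)^p\,dx\le c\,M^p\,r^{p(s+d/2)},\qquad
 \Lambda(t)\le c\,(M/t)^{1/(s/d+1/2)} .
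\end{equation}
\end{lemma}

\begin{proof}
Since $E\le\|\ub\|_\Omega\le cM$, it suffices to prove the first estimate for
$r\le r_\Omega$, with a small $r_\Omega$ that depends only on $\Omega$. Let
$U\in W^{s,p}(\mathbb{R}^d)$ be the extension by zero if $s\le1$, and a
bounded extension if $s>1$. Put $B=B(x,r)$, $B'=B(x,2r)$, and
\[
 \beta=r^{s+d/2-d/p}\,|U|_{W^{s,p}(B')} .
\]
The Bramble--Hilbert lemma \cite{DS} and the Sobolev embedding give a
polynomial $g$ with $\|U-g\|_{B'}\le c\beta$. It is constant for $s\le1$. For
$s>1$ it is affine, and it also satisfies
$\|\nabla(U-g)\|_{L^1(B')}\le c\,r^{d/2-1}\beta$. We claim that
$E(x,r)\le c\beta$. This is clear if $B$ does not meet $\partial\Omega$, so
assume that it does.

If $s\le1$, then $U=0$ on $B'\setminus\Omega$, a set of measure at least
$c\,r^d$. Hence $\|g\|_{B'}\le c\beta$, and the zero function proves the
claim.

If $s>1$, we divide $\partial\Omega$ into finitely many $(d-1)$-simplices. If
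such a simplex $F$ meets $B$, then $F\cap B'$ contains a $(d-1)$-dimensional
ball of radius $c\,r$, on which $U=0$. The scaled trace inequality gives
$\|g\|_{L^1(F\cap B')}\le c\,r^{d/2-1}\beta$. Therefore
\begin{equation}\label{plane}
 |g|\le c\,r^{-d/2}\beta\quad\mbox{on }H_F\cap B',
\end{equation}
where $H_F$ is the hyperplane containing $F$. If only one hyperplane occurs,
let $P$ be the orthogonal projection onto it. Then $g-g\circ P$ is admissible
in the definition of $E(x,r)$, and $\|g\circ P\|_B\le c\beta$ by
\eqref{plane}. If two different hyperplanes occur, they are not parallel for
$r\le r_\Omega$, and their angle belongs to a fixed finite set. Then
\eqref{plane} bounds all derivatives of $g$ by $c\,r^{-1-d/2}\beta$, so that
$\|g\|_B\le c\beta$, and we can use the zero function again.

By Fubini's theorem,
$\int_\Omega|U|^p_{W^{s,p}(B(x,2r))}\,dx\le c\,r^dM^p$, and the first
estimate in \eqref{S} follows. Chebyshev's inequality now gives
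\[
 \Lambda(t)\le c\int_0^\infty
 \min\big\{1,(M/t)^pr^{p(s+d/2)}\big\}\,r^{-d-1}\,dr .
\]
Since $p(s+d/2)>d$, splitting the integral at $r=(t/M)^{1/(s+d/2)}$ proves
the second estimate.
\end{proof}

\begin{lemma}\label{lem:J}
Under assumption {\rm(J)}, we have for all $r,t>0$
\begin{equation}\label{J}
 \int_\Omega E(x,r)^2\,dx\le c\,M^2\,r^{d+1},\qquad
 \Lambda(t)\le c\,(M/t)^{2(d-1)/d} .
\end{equation}
\end{lemma}

\begin{proof}
We always have $E(x,r)\le cM\min\{1,r^{d/2}\}$. If $\dist(x,\Sigma)>r$, then
also $E(x,r)\le cMr^{1+d/2}$. This gives the first estimate. Moreover,
$E(x,r)>t$ requires $t\le cM$, and either $r>c(t/M)^{2/(d+2)}$, or
$r>c(t/M)^{2/d}$ together with $\dist(x,\Sigma)\le r$. Hence
\[
 \Lambda(t)\le c\,(M/t)^{2d/(d+2)}+c\,(M/t)^{2(d-1)/d},
\]
and the second exponent is at least as large as the first.
\end{proof}

To treat (A), we first show that, for a finite element function, the balls
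below the mesh scale are controlled by the remaining ones.

\begin{lemma}\label{lem:fine}
Let $p>2(d-1)/(d+2)$, $r_0>0$, and $X=\Omega\times(r_0,\infty)$. For any mesh
with at most $N$ elements there is a set $Y\subset X$ with
$\nu(Y)\le c_2N$, where $c_2\ge1$ is independent of $r_0$, such that
\begin{equation}\label{fine}
 \int_XE_{v_h}^p\,d\nu\le c\int_YE_{v_h}^p\,d\nu
 \quad\mbox{for all }v_h\in V_h,
\end{equation}
with $c$ independent of $r_0$.
\end{lemma}

\begin{proof}
Let $Y=X\cap\bigcup_\tau\big(\tau\times(bh_\tau,\infty)\big)$. Then
$\nu(Y)\le N/(db^d)$. It remains to consider the pairs $(x,r)$ with
$x\in\tau$ and $r_0<r\le bh_\tau$. By \eqref{touch}, $B(x,r)$ meets only
elements that touch $\tau$. We fix $A\ge1$ such that these elements and
$B(x,r)$ lie in $B(y,Ah_\tau)$ for every $y\in\tau$. The box
$W_\tau=\operatorname{int}\tau\times(Ah_\tau,2Ah_\tau)$ is contained in $Y$,
and $\nu(W_\tau)$ is a fixed positive number.

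Let $(y,r')\in W_\tau$, and let $g$ be the minimizer for $E_{v_h}(y,r')$. The
inverse inequality gives, for $w=v_h-g$,
\[
 |\nabla w|\le c\,h_\tau^{-1-d/2}E_{v_h}(y,r')
 \quad\mbox{in }\Omega\cap B(x,r).
\]
If $B(x,r)\subset\Omega$, we use $g+w(x)$ as a competitor for $E_{v_h}(x,r)$.
Otherwise we use $g$. In that case every point of $\Omega\cap B(x,r)$ is
joined, by a segment within this set, to a boundary point where $w=0$. In
both cases,
\[
 E_{v_h}(x,r)\le c\,(r/h_\tau)^{1+d/2}E_{v_h}(y,r') .
\]
Furthermore, $E_{v_h}(x,r)=0$ unless $\dist(x,\partial\tau)\le r$, and the
points $x\in\tau$ with this property form a set of measure at most
$c\,r\,h_\tau^{d-1}$. The pairs under consideration therefore contribute at
most
\[
 c\,E_{v_h}(y,r')^p\int_0^{bh_\tau}(r/h_\tau)^{p(1+d/2)}\,
 h_\tau^{d-1}\,r^{-d}\,dr\le c\,E_{v_h}(y,r')^p ,
\]
since $p(1+d/2)>d-1$. Averaging over $W_\tau$ and summing over $\tau$ gives
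\eqref{fine}.
\end{proof}

\begin{lemma}\label{lem:A}
Under assumption {\rm(A)}, and for every $t>0$ with $\Lambda(t)\ge1$,
\begin{equation}\label{A}
 t\le c\,M\,\sqrt{\ln(2+M/t)}\;\Lambda(t)^{-\sigma-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
H\"older's inequality gives $E(x,r)\le cMr^{d(1/2-1/q)}$. Hence
$\{E>t\}\subset X=\Omega\times(r_0,\infty)$ for some $r_0>0$ with
$L:=\ln(2+1/r_0)\le c\ln(2+M/t)$. For $f\in L^2(\Omega)$, Fubini's theorem
yields
\[
 \int_XE_f^2\,d\nu\le c\,\|f\|_\Omega^2
 \int_{r_0}^\infty\min\{r^d,1\}\,r^{-d-1}\,dr\le c\,L\,\|f\|_\Omega^2 .
\]
Because $\sigma<3/(2(d-1))$, we can choose $p$ with
\[
 \frac{2(d-1)}{d+2}<p\le1,\qquad \gamma:=1-\frac p2-\sigma p>0 .
\]
Then $E_f^p$ is subadditive in $f$. For $G\subset X$ with $\nu(G)\le n$,
H\"older's inequality gives
\begin{equation}\label{Hoelder}
 \int_GE_f^p\,d\nu\le c\,n^{1-p/2}\big(\sqrt L\,\|f\|_\Omega\big)^p .
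\end{equation}
Define $\Phi(n)=\sup\{\int_GE^p\,d\nu:G\subset X,\ \nu(G)\le n\}$. For
$N_*\le N\le n/c_2$, take $v_h$ from (A) and $Y$ from Lemma~\ref{lem:fine}.
Then
\begin{align*}
 \int_GE^p\,d\nu
 &\le c\int_YE_{v_h}^p\,d\nu+\int_GE_{\ub-v_h}^p\,d\nu\\
 &\le c\int_YE^p\,d\nu+c\int_YE_{\ub-v_h}^p\,d\nu+\int_GE_{\ub-v_h}^p\,d\nu ,
\end{align*}
and \eqref{Hoelder} implies
\[
 \Phi(n)\le c_3\,\Phi(c_2N)+c\,n^{1-p/2}\big(\sqrt L\,MN^{-\sigma}\big)^p .
\]
Fix $K\ge2$ with $c_3K^{-\gamma}\le1/2$, and put $n_*=c_2K(N_*+1)$. For
$n\ge n_*$ we may take $N=\lfloor n/(c_2K)\rfloor$, which gives
\[
 \Phi(n)\le c_3\,\Phi(n/K)+c\,n^\gamma\big(\sqrt L\,M\big)^p .
\]
For $1\le n\le n_*$, \eqref{Hoelder} with $f=\ub$ shows that
$\Phi(n)\le c\,n^\gamma(\sqrt LM)^p$. By induction over the intervals
$[1,n_*K^j]$, this bound holds for all $n\ge1$, with a larger constant.
Finally, $n=\Lambda(t)$ satisfies $n\,t^p\le\Phi(n)$, and \eqref{A} follows.
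\end{proof}

\section{Finite element error estimates}
\label{sec:FEM}
From now on, $\varrho$ takes a constant value $\varrho_\tau$ on each element,
and
\begin{equation}\label{rho}
 0<\varrho_\tau\le c_\varrho\,h_\tau^4\quad\mbox{for all }\tau\in\T_h .
\end{equation}
The main example is $\varrho_\tau=h_\tau^4$. With the nodal interpolation
$I_h$, we let
\[
 m_\tau(v,w)=\int_\tau v\,w\,dx\qquad\mbox{or}\qquad
 m_\tau(v,w)=\int_\tau I_h(v\,w)\,dx ,
\]
and we set $m_\varrho=\sum_\tau\varrho_\tau^{-1}m_\tau$. The first choice is
the consistent scheme of \cite{LLSY}, and the second is the mass-lumped
scheme of \cite{LLSYlump}. In both cases,
$\|v\|_\tau^2\le m_\tau(v,v)\le(d+2)\|v\|_\tau^2$ for affine $v$. The discrete
optimality system determines $(u_{\varrho h},p_{\varrho h})\in V_h\times V_h$
by
\begin{align}
 m_\varrho(p_{\varrho h},v_h)+
 \langle\nabla u_{\varrho h},\nabla v_h\rangle&=0,\label{FEMprimal}\\
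 -\langle\nabla p_{\varrho h},\nabla q_h\rangle+
 \langle u_{\varrho h},q_h\rangle&=\langle\ub,q_h\rangle\label{FEMadjoint}
\end{align}
for all $v_h,q_h\in V_h$, where $\langle\cdot,\cdot\rangle$ is the inner
product of $L^2(\Omega)$. Testing the homogeneous system with its own
solution shows unique solvability. The discrete control is
$z_{\varrho h}=-p_{\varrho h}/\varrho$, and
\[
 \mu_\tau^2=\|u_{\varrho h}-\ub\|_\tau^2+
 \varrho_\tau^{-1}m_\tau(p_{\varrho h},p_{\varrho h})
\]
is twice the contribution of $\tau$ to the discrete cost functional.

Let $g_k$ minimize $\|\ub-g\|_{\omega_k}$ among all affine functions $g$,
subject to $g(x_k)=0$ if $x_k\in\partial\Omega$. We define
\[
 \osc_k=\|\ub-g_k\|_{\omega_k},\qquad
 \osc_\tau^2=\sum_{k:\,\omega_k\cap\tau\ne\emptyset}\osc_k^2 .
\]
The minimizer for $E(x,r)$ is admissible on every patch inside $B(x,r)$, and
each element belongs to $d+1$ patches. Hence
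\begin{equation}\label{super}
 \sum_{k:\,\omega_k\subset B(x,r)}\osc_k^2\le(d+1)\,E(x,r)^2 .
\end{equation}
We shall also use the Cl\'ement-type quasi-interpolant
$\ub_h=\sum_kg_k(x_k)\varphi_k\in V_h$; cf.\ \cite{Clement}.

\begin{lemma}\label{lem:Clement}
For every element $\tau$, and every interior vertex $x_k\in\tau$,
\begin{equation}\label{Clement}
 \|\ub-\ub_h\|_\tau\le c\,\osc_\tau,\qquad
 |\langle\nabla\ub_h,\nabla\varphi_k\rangle|\le c\,h_\tau^{d/2-2}\osc_\tau .
\end{equation}
\end{lemma}

\begin{proof}
Let $x_k$ be any vertex of $\tau$, and let $x_j$ be a vertex of an element
$\tau'\subset\omega_k$. Then
\[
 |(\ub_h-g_k)(x_j)|=|(g_j-g_k)(x_j)|\le c\,h_\tau^{-d/2}\|g_j-g_k\|_{\tau'}
 \le c\,h_\tau^{-d/2}(\osc_j+\osc_k).
\]
Thus $\|\ub_h-g_k\|_{\omega_k}\le c\osc_\tau$, which implies the first
estimate. For an interior vertex we have
$\langle\nabla g_k,\nabla\varphi_k\rangle=0$. The inverse inequality
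therefore gives, for all $v_h\in V_h$,
\begin{equation}\label{Laplace}
 |\langle\nabla v_h,\nabla\varphi_k\rangle|\le
 c\,h_k^{d/2-2}\,\|v_h-g_k\|_{\omega_k}.
\end{equation}
The choice $v_h=\ub_h$ proves the second estimate.
\end{proof}

All further estimates rest on the following weighted inequality.

\begin{lemma}\label{lem:weight}
There are constants $\epsilon\in(0,1/2)$ and $c$, depending only on $\Omega$,
$\kappa$, and $c_\varrho$, with the following property. For arbitrary nodal
weights $\psi_k\ge0$, let
\[
 \psi_\tau=\max_{x_k\in\tau}\psi_k,\qquad
 \mathcal{S}=\Big\{\tau\in\T_h:\min_{x_k\in\tau}\psi_k<
 (1-2\epsilon)\psi_\tau\Big\}.
\]
Then
\begin{equation}\label{weight}
 \sum_{\tau\in\T_h}\psi_\tau\mu_\tau^2\le
 c\sum_{\tau\in\mathcal{S}}\psi_\tau\mu_\tau^2+
 c\sum_{\tau\in\T_h}\psi_\tau\osc_\tau^2 .
\end{equation}
\end{lemma}

\begin{proof}
We write $p_h=p_{\varrho h}$, $w_h=u_{\varrho h}-\ub_h$,
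$\psi=\sum_k\psi_k\varphi_k$, and
\[
 \xi_\tau^2=\|w_h\|_\tau^2+\varrho_\tau^{-1}m_\tau(p_h,p_h),\qquad
 \delta_\tau=\psi_\tau-\min_{x_k\in\tau}\psi_k .
\]
By \eqref{rho} and \eqref{Clement},
\begin{equation}\label{xi}
 h_\tau^{-2}\|p_h\|_\tau\le c\,\xi_\tau,\qquad
 |\xi_\tau-\mu_\tau|\le c\osc_\tau .
\end{equation}
We take $v_h=I_h(\psi p_h)$ in \eqref{FEMprimal} and $q_h=I_h(\psi w_h)$ in
\eqref{FEMadjoint}. The sum of both equations reads
\begin{multline}\label{tested}
 m_\varrho(p_h,v_h)+\langle w_h,q_h\rangle+
 \langle\nabla w_h,\nabla v_h\rangle-\langle\nabla p_h,\nabla q_h\rangle\\
 =\langle\ub-\ub_h,q_h\rangle-\langle\nabla\ub_h,\nabla v_h\rangle .
\end{multline}
On $\tau$ we have $v_h=\psi_\tau p_h+p'$ and $q_h=\psi_\tau w_h+w'$ with
affine functions $p'$ and $w'$. Comparing nodal values gives
$\|p'\|_\tau\le c\,\delta_\tau\|p_h\|_\tau$ and
$\|w'\|_\tau\le c\,\delta_\tau\|w_h\|_\tau$. The two terms
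$\psi_\tau\nabla w_h\cdot\nabla p_h$ cancel. The contribution of $\tau$ to
the left-hand side of \eqref{tested} is therefore
\[
 \psi_\tau\xi_\tau^2+\varrho_\tau^{-1}m_\tau(p_h,p')+
 \int_\tau\big(w_hw'+\nabla w_h\cdot\nabla p'-\nabla p_h\cdot\nabla w'\big)\,dx .
\]
By the inverse inequality and \eqref{xi}, this is at least
$(\psi_\tau-c\,\delta_\tau)\xi_\tau^2$.

On the right-hand side we expand $v_h=\sum_k\psi_kp_h(x_k)\varphi_k$, where
only interior vertices contribute. For $x_k\in\tau$ we have
$|p_h(x_k)|\le c\,h_\tau^{2-d/2}\xi_\tau$ by \eqref{xi}. Hence
\eqref{Clement} bounds the right-hand side by
$c\sum_\tau\psi_\tau\xi_\tau\osc_\tau$. Young's inequality, \eqref{xi}, and
$\delta_\tau\le\psi_\tau$ now yield, with some $c_4\ge1$,
\[
 \sum_\tau\psi_\tau\mu_\tau^2\le c_4\sum_\tau\delta_\tau\mu_\tau^2+
 c_4\sum_\tau\psi_\tau\osc_\tau^2 .
\]
We set $\epsilon=1/(4c_4)$. Then $c_4\delta_\tau\le\psi_\tau/2$ for
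$\tau\notin\mathcal{S}$, and these terms can be absorbed on the left.
\end{proof}

Constant weights give the error estimate on a fixed mesh.

\begin{theorem}\label{thm:apriori}
Let $\T_h$ be a shape regular mesh, and assume \eqref{rho}. For the
consistent and for the mass-lumped scheme, and for every
$\ub\in L^2(\Omega)$,
\begin{equation}\label{apriori}
 \|u_{\varrho h}-\ub\|_\Omega^2+\|\sqrt\varrho\,z_{\varrho h}\|_\Omega^2
 \le\sum_\tau\mu_\tau^2\le c\sum_k\osc_k^2 .
\end{equation}
If $\ub\in H^2(\Omega)\cap H^1_0(\Omega)$, the right-hand side is at most
$c\sum_\tau h_\tau^4\,|\ub|^2_{H^2(\tau)}$.
\end{theorem}

\begin{proof}
For $\psi_k=1$ the set $\mathcal{S}$ is empty, and \eqref{weight} gives
\eqref{apriori}. Now let $\ub\in H^2(\Omega)\cap H^1_0(\Omega)$. Since
$d\le3$, the Bramble--Hilbert lemma on $\omega_k$ provides an affine $g$ with
$\|\ub-g\|_{L^\infty(\omega_k)}\le c\,h_k^{2-d/2}|\ub|_{H^2(\omega_k)}$. If
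$x_k\in\partial\Omega$, then $\ub(x_k)=0$, and $g-g(x_k)$ satisfies the same
bound. Hence
\begin{equation}\label{H2}
 \osc_k\le c\,h_k^2\,|\ub|_{H^2(\omega_k)},
\end{equation}
and summation completes the proof.
\end{proof}

\begin{cor}\label{cor:uniform}
Under the assumptions of Theorem~\ref{thm:apriori}, let $h=\max_\tau h_\tau$.
Then $\|u_{\varrho h}-\ub\|_\Omega\le c\,M\,h^s$ if {\rm(S)} holds with
$p=2$, and $\|u_{\varrho h}-\ub\|_\Omega\le c\,M\,h^{1/2}$ if {\rm(J)} holds.
\end{cor}

\begin{proof}
For $r=(\kappa+1)h$, the patch $\omega_k$ lies in $B(x,r)$ for all
$x\in\Omega\cap B(x_k,h)$, a set of measure at least $c\,h^d$. Integrating
\eqref{super} over $\Omega$ gives
$\sum_k\osc_k^2\le c\,h^{-d}\int_\Omega E(x,r)^2\,dx$. It remains to apply
\eqref{S} or \eqref{J}.
\end{proof}

We now turn to the individual elements. We consider two choices of refinement
indicators $\eta_\tau$:
\begin{itemize}
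\item[(I)] $\eta_\tau=\mu_\tau$, for the consistent or the mass-lumped scheme;
\item[(II)] $\eta_\tau=\|u_{\varrho h}-\ub\|_\tau$, for the mass-lumped scheme.
\end{itemize}
In both cases we have $\eta_\tau\le\mu_\tau$ and
\begin{equation}\label{mu eta}
 \mu_\tau^2\le c\max_{\tau'\in\T_h}\eta_{\tau'}^2+c\osc_\tau^2 .
\end{equation}
This needs a proof only for (II). There, $m_\varrho$ is diagonal, and
$m_k:=m_\varrho(\varphi_k,\varphi_k)\ge c\,h_k^{d-4}$ by \eqref{rho}. For an
interior vertex, \eqref{FEMprimal} with $v_h=\varphi_k$ and \eqref{Laplace}
give
\[
 m_k\,p_{\varrho h}(x_k)^2=
 m_k^{-1}\langle\nabla u_{\varrho h},\nabla\varphi_k\rangle^2
 \le c\,\|u_{\varrho h}-\ub\|^2_{\omega_k}+c\osc_k^2 .
\]
Summing over the vertices of $\tau$ bounds
$\varrho_\tau^{-1}m_\tau(p_{\varrho h},p_{\varrho h})$, and \eqref{mu eta}
follows.

\begin{lemma}\label{lem:local}
Assume \eqref{rho}, and let the indicators be given by {\rm(I)} or
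{\rm(II)}. There are constants $\alpha>0$, $A$, and $c$, depending only on
$\Omega$, $\kappa$, and $c_\varrho$, such that
\begin{equation}\label{local}
 \eta_{\tau_0}^2\le c\,R^{-\alpha}\max_{\tau\in\T_h}\eta_\tau^2+
 c\,E(x_0,ARh_{\tau_0})^2
\end{equation}
for every $\tau_0\in\T_h$, every vertex $x_0$ of $\tau_0$, and every $R\ge1$.
\end{lemma}

\begin{proof}
Put $h_0=h_{\tau_0}$ and $r=Rh_0$. We apply Lemma~\ref{lem:weight} with the
weights $\psi_k=f_1(|x_k-x_0|)\,f_2(|x_k-x_0|)$, where
\[
 f_1(a)=\Big(\frac{h_0}{h_0+a}\Big)^\alpha,\qquad
 f_2(a)=\max\Big\{0,1-\frac ar\Big\}^d ,
\]
and $\alpha>0$ is so small that $(1+c_1)^{-\alpha}\ge1-\epsilon$. For an
element $\tau$, let $a_\tau$ be the smallest distance of its vertices from
$x_0$, and let $D_\tau=\diam\tau$. Then $\psi_\tau=f_1(a_\tau)f_2(a_\tau)$,
and in particular $\psi_{\tau_0}=1$. By \eqref{growth},
\begin{equation}\label{D}
 D_\tau\le c_1(h_0+a_\tau).
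\end{equation}
If $\psi_\tau>0$, then $a_\tau<r$ and $D_\tau\le2c_1r$. Thus $\tau$, and all
patches that meet $\tau$, lie in $B(x_0,Ar)$ for a fixed $A$. Since
$\psi_\tau\le1$, we conclude from \eqref{super} that
\begin{equation}\label{sum osc}
 \sum_\tau\psi_\tau\osc_\tau^2\le c\,E(x_0,Ar)^2 .
\end{equation}

Next, let $\tau\in\mathcal{S}$, so that $a_\tau<r$. By \eqref{D} and
Bernoulli's inequality,
\[
 \frac{f_1(a_\tau+D_\tau)}{f_1(a_\tau)}\ge1-\epsilon,\qquad
 \frac{f_2(a_\tau+D_\tau)}{f_2(a_\tau)}\ge1-\frac{d\,D_\tau}{r-a_\tau}.
\]
The product of the two quotients is less than $1-2\epsilon$, by the
definition of $\mathcal{S}$. This forces
\[
 r-a_\tau\le d\,D_\tau/\epsilon ,
\]
which has two consequences. First, $f_2(a_\tau)\le c\,|\tau|/r^d$. Second,
$r\le c(h_0+a_\tau)$ by \eqref{D}, and so $f_1(a_\tau)\le c\,R^{-\alpha}$.
All these elements lie in $B(x_0,Ar)$, and therefore
\begin{equation}\label{sum psi}
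 \sum_{\tau\in\mathcal{S}}\psi_\tau\le
 c\,R^{-\alpha}\,r^{-d}\sum_{\tau\in\mathcal{S}}|\tau|\le c\,R^{-\alpha}.
\end{equation}
Inserting \eqref{mu eta}, \eqref{sum osc}, and \eqref{sum psi} into
\eqref{weight} proves \eqref{local}.
\end{proof}

The factor $f_2$ makes the weight of each element of $\mathcal{S}$ at most
proportional to its volume. For this reason, \eqref{sum psi} holds however
many small elements surround $\tau_0$.

\section{Adaptive refinement}
\label{sec:Adaptive}
We refine by newest vertex bisection and its three-dimensional analogue. The
initial mesh $\T_0$ is assumed to satisfy the matching condition of
\cite[Section~4]{Stevenson}. We fix $\theta\in(0,1]$ and one of the choices
(I) and (II), and we repeat the following steps for $\ell=0,1,\ldots$
\begin{enumerate}
\item Solve \eqref{FEMprimal}--\eqref{FEMadjoint} on $\T_\ell$, with
$\varrho_\tau=h_\tau^4$, or with any weight that satisfies \eqref{rho} for a
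fixed $c_\varrho$.
\item Compute $e_\ell=\big(\sum_{\tau\in\T_\ell}\eta_\tau^2\big)^{1/2}$ and
$t_\ell=\max_{\tau\in\T_\ell}\eta_\tau$. Stop if $t_\ell=0$.
\item Mark a non-empty set $\mathcal{M}_\ell$ of elements with
$\eta_\tau\ge\theta\,t_\ell$, for instance all of them.
\item Let $\T_{\ell+1}$ be the coarsest conforming bisection refinement of
$\T_\ell$ in which every marked element has been bisected.
\end{enumerate}
On $\T_\ell$ we have $\|u_{\varrho h}-\ub\|_\Omega\le e_\ell$, with equality
for (II). The meshes are uniformly shape regular. Their cardinalities
$N_\ell=\#\T_\ell$ satisfy
\begin{equation}\label{closure}
 N_\ell-N_0\le c\sum_{j<\ell}\#\mathcal{M}_j ,
\end{equation}
where $c$ depends only on $\T_0$; see \cite{BDD} for $d=2$, and
\cite[Theorem~6.1]{Stevenson} for any $d$. In this section, constants may
also depend on $\T_0$ and $\theta$.

We do not claim that $e_\ell$ decreases monotonically, since the cost
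functional changes from step to step. The rates are stated for
\[
 \varepsilon_\ell=\min_{0\le j<\ell}e_j,\qquad\ell\ge1 .
\]
This is the quantity that matters for a stopping criterion, because $e_j$ is
computable.

\begin{theorem}\label{thm:count}
Let $\ub\in L^2(\Omega)$ and $\theta\in(0,1]$, and use the indicators
{\rm(I)} or {\rm(II)}. Then either the algorithm stops with $e_\ell=0$, or
$e_\ell\to0$ as $\ell\to\infty$. Moreover, there are constants $c,c'>0$,
independent of $\ub$, such that every mesh $\T_\ell$, $\ell\ge1$, satisfies
\begin{equation}\label{count}
 N_\ell-N_0\le c\,\Lambda\big(c'\varepsilon_\ell/\sqrt{N_\ell}\big).
\end{equation}
\end{theorem}

\begin{proof}
In \eqref{local} we choose $R$ so large that the first term on the right is
at most $\theta^2t_j^2/2$ on the mesh $\T_j$. Since $E$ is monotone with
respect to the ball, there are constants $A_\theta$ and $c'>0$ such that
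\[
 E(x,r)>c'\,t_j\quad\mbox{for all }\tau\in\mathcal{M}_j,\ x\in\tau,\
 r\ge A_\theta h_\tau .
\]
Hence the box
\[
 W_\tau=\operatorname{int}\tau\times(A_\theta h_\tau,2^{1/d}A_\theta h_\tau)
\]
is contained in $\{E>c't_j\}$. Its measure is $\nu(W_\tau)=1/(2dA_\theta^d)$.
No simplex is marked twice. Two different marked simplices either have
disjoint interiors, or one descends from the other and has at most half its
volume. In both cases their boxes are disjoint. Therefore,
\begin{equation}\label{marked}
 \sum_{j:\,t_j\ge t}\#\mathcal{M}_j\le2dA_\theta^d\,\Lambda(c't)
 \quad\mbox{for all }t>0 .
\end{equation}
For $j<\ell$ we have
$t_j\ge e_j/\sqrt{N_j}\ge\varepsilon_\ell/\sqrt{N_\ell}$. Thus \eqref{count}
follows from \eqref{closure} and \eqref{marked}.

Now assume that the algorithm does not stop. The right-hand side of
\eqref{marked} is finite, and each $\mathcal{M}_j$ is non-empty. Hence
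$t_\ell\to0$. For $H>0$, we apply Lemma~\ref{lem:weight} on $\T_\ell$ with
$\psi_k=\min\{1,H/h_k\}^{\alpha'}$. Neighboring values of $h_k$ are
comparable, so $\mathcal{S}$ is empty for a small fixed $\alpha'\in(0,1]$.
For any $\phi\in C_0^\infty(\Omega)$, applying \eqref{H2} to $\phi$ gives
\[
 \osc_k\le\|\ub-\phi\|_{\omega_k}+c\,h_k^2\,|\phi|_{H^2(\omega_k)} .
\]
We have $\psi_\tau\le1$ and $\psi_\tau h_\tau^4\le c\,H^{\alpha'}$ for all
$\tau$, and $\psi_\tau\ge c>0$ if $h_\tau\le H$. Thus \eqref{weight} yields
\[
 \sum_{h_\tau\le H}\eta_\tau^2\le
 c\,\|\ub-\phi\|_\Omega^2+c\,H^{\alpha'}|\phi|^2_{H^2(\Omega)} .
\]
The remaining elements contribute at most $|\Omega|\,H^{-d}\,t_\ell^2$ to
$e_\ell^2$. Letting first $\ell\to\infty$, then $H\to0$, and finally
$\phi\to\ub$ in $L^2(\Omega)$, we obtain $e_\ell\to0$.
\end{proof}

Combining \eqref{count} with the estimates of Section~\ref{sec:Target} gives
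our main result.

\begin{theorem}\label{thm:rates}
Let $\theta\in(0,1]$, and use the indicators {\rm(I)} or {\rm(II)}. Every
mesh $\T_\ell$, $\ell\ge1$, produced by the algorithm satisfies
\begin{equation}\label{rates}
 \varepsilon_\ell\le c\,M
 \begin{cases}
  N_\ell^{-s/d}&\mbox{under assumption {\rm(S)}},\\[1mm]
  N_\ell^{-1/(2(d-1))}&\mbox{under assumption {\rm(J)}},\\[1mm]
  N_\ell^{-\sigma}\sqrt{\ln(1+N_\ell)}&\mbox{under assumption {\rm(A)}}.
 \end{cases}
\end{equation}
The constant depends only on $\Omega$, $\T_0$, $\theta$, $c_\varrho$, and the
parameters other than $M$ in the respective assumption.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:apriori} gives
$\varepsilon_\ell\le e_0\le c\,\|\ub\|_\Omega\le cM$. We may therefore assume
that $N_\ell$ exceeds any fixed number. Then \eqref{count} implies
\[
 \Lambda(t)\ge c\,N_\ell\ge1\quad\mbox{for }
 t=c'\varepsilon_\ell/\sqrt{N_\ell}.
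\]
Lemmas~\ref{lem:S} and~\ref{lem:J} state that
$t\le cM\Lambda(t)^{-\sigma-1/2}$, with $\sigma=s/d$ and
$\sigma=1/(2(d-1))$, respectively. Hence
$\varepsilon_\ell\le cMN_\ell^{-\sigma}$ in these two cases. Under (A),
Lemma~\ref{lem:A} gives
\[
 \varepsilon_\ell\le c\,M\,N_\ell^{-\sigma}
 \Big[\ln\big(2+cM\sqrt{N_\ell}/\varepsilon_\ell\big)\Big]^{1/2}.
\]
If $\varepsilon_\ell\le MN_\ell^{-\sigma}$, there is nothing to prove.
Otherwise the logarithm is at most $c\ln(1+N_\ell)$.
\end{proof}

If the algorithm is terminated at the first $\ell\ge0$ with
$e_\ell\le\varepsilon$, then $\ell=0$ or $\varepsilon_\ell>\varepsilon$. By
\eqref{rates}, the final mesh then has at most
$\max\{N_0,c(M/\varepsilon)^{d/s}\}$ elements under (S), and at most
$\max\{N_0,c(M/\varepsilon)^{2(d-1)}\}$ elements under (J).

\begin{remark}
The order in case (J) is sharp. Let $\ub$ be the characteristic function of a
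cube $Q$ with $\overline Q\subset\Omega$, as in the benchmark of \cite{LLSY}.
Let $v_h\in V_h$ on any shape regular mesh with $N$ elements. Consider an
element $\tau$ that contains a point $x\in\partial Q$, and let $\omega_\tau$
be the union of the elements touching $\tau$. If
$\|\ub-v_h\|_{\omega_\tau}\le h_\tau^{d/2}$, then $|\nabla v_h|\le c/h_\tau$
in $\omega_\tau$. By \eqref{touch}, we then have $|v_h-v_h(x)|\le1/4$ on a
ball around $x$ of radius $c\,h_\tau$ that lies in $\omega_\tau$. On the part
of this ball on one side of $\partial Q$, it follows that $|\ub-v_h|\ge1/4$.
So $\|\ub-v_h\|_{\omega_\tau}^2\ge c\,h_\tau^d$ in any case. These elements
cover $\partial Q$, whence $\sum h_\tau^{d-1}\ge c$. H\"older's inequality
now gives
\[
 \|\ub-v_h\|_\Omega^2\ge c\sum_{\tau\cap\partial Q\ne\emptyset}h_\tau^d
 \ge c\,N^{-1/(d-1)} .
\]
\end{remark}

\section{Conclusions and outlook}
\label{sec:Conclusions}
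The coupling $\varrho=h^4$ can be imposed element by element. The resulting
error estimate needs neither elliptic regularity nor a quasi-uniform mesh.
Adaptive bisection with maximum marking, based on the indicators (I) or (II),
converges for every square integrable target. Its best iterate has the order
$N^{-2/d}$ for targets in $W^{2,1}$ with zero trace, and the sharp order
$N^{-1/(2(d-1))}$ for the discontinuous targets of class (J). For targets in
$L^q$, $q>2$, and orders below $3/(2(d-1))$, it matches best approximation on
shape regular meshes up to the factor $\sqrt{\ln N}$.

Some questions remain open. Our analysis does not cover the consistent scheme
with the pure tracking indicator, since the proof of \eqref{mu eta} in case
(II) uses that $m_\varrho$ is diagonal. We do not claim that the logarithm in
\eqref{rates} is sharp. The computations in \cite{LLSYlump} use red--green
refinement, whereas Section~\ref{sec:Adaptive} is formulated for bisection.
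Finally, we have counted elements and not arithmetical operations. A bound on
the total work, in combination with the diagonal preconditioners of
\cite{LLSYsolvers,LLSYlump}, would also require control of the number of
adaptive steps and of the iteration errors.

\end{document}
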